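\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm e}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bd}{\mathbf d}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Narrowband compressive SAR]{Narrowband Compressive SAR with Off-Grid Targets: The Optimal Number of Looks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A greedy algorithm is proved to recover $s$ off-grid point targets from randomly sampled Spotlight SAR data, at any fractional bandwidth $\beta$ and with no gridding error. The number of data is linear in $s$ up to logarithms, and the targets may be much closer than the range resolution. Let $Q$ be the product of bandwidth and target separation. For $s^{-1/2}\le Q\le1$ and a sufficiently high carrier frequency, the number of looks needed for stable recovery is $\sqrt s/Q$. For fixed $Q$ it is $\sqrt s+\beta^{1/3}s^{2/3}$. Both rates are sufficient and necessary up to logarithmic factors. The results cover the narrowband regime left open by Fannjiang and Tseng.
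\end{abstract}
\maketitle

\section{Introduction}
Spotlight synthetic aperture radar (SAR) samples the Fourier transform of a scene along radial segments, one for each look. Compressed sensing (CS) suggests that about $s$ samples should determine $s$ point targets. Radar departs from the standard CS setting in three ways. The targets lie off the grid, the samples of one look share a direction, and the band $[\nu_0,\nu_*]$ is often narrow compared with the carrier.

Fannjiang and Tseng \cite{FT} added first-order Taylor columns to the sensing matrix and proposed Support-Constrained Orthogonal Matching Pursuit (SCOMP). Their guarantee \cite[Theorems 1 and 2]{FT}, in its SAR form, gives the exact support and an error $O(\|E\|_2)$ when
\begin{equation}\label{ft}
(6s-1)\mu+6\|E\|_2/X_{\min}<1 .
\end{equation}
Here $\mu$ is the mutual coherence, $X_{\min}$ is the strength of the weakest target, and $E$ is the noise plus the gridding error. In the compressive regime the Welch bound forces order $s^2$ data in \eqref{ft}. The gridding error remains when the noise vanishes. It dominates when $\nu_*-\nu_0\ll\nu_0$, a case which \cite{FT} leaves open.

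Later work removed the grid. Convex programs recover separated spikes from nearly $s$ random Fourier samples \cite{TBSR,PKP}, with applications to scattering \cite{APS}. These samples are independent, so in SAR each would cost a look. Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} recover wavelet-sparse images from nearly $s$ random tomographic angles. The work closest to ours is that of Dossal, Duval and Poon \cite{DDP}, who use only three radial lines. They require the \emph{projections} of the targets to be resolved, which takes order $s^2$ range cells for a random scene.

How many looks are needed when many targets share each range cell? We answer this question up to logarithms. Theorem \ref{main} replaces \eqref{ft} by a separation condition that allows every bandwidth. It uses nearly $s$ data and has no gridding error. For targets one range cell apart and a small fractional bandwidth, nearly $\sqrt s$ looks with $\sqrt s$ frequencies each suffice. Theorem \ref{lower} shows that the number of looks, including its dependence on the fractional bandwidth, cannot be improved.

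Several ingredients are borrowed. The Taylor columns and the final least squares stage come from \cite{FT}, and stationary phase bounds on coherence appear in \cite{F}. The search stage is a form of iterative thresholding \cite{BD} with band exclusion \cite{DB,FL}. It uses fresh samples and medians, as sparse Fourier algorithms do \cite{NSW}. The analysis uses the Hilbert--Schmidt argument of Donoho and Stark \cite{DS} and C\'ordoba's $L^2$ argument for strips \cite{Cor}. The main new step is to discard the brightest range bins of each residual. We prove that this loses little information and controls the streaks of backprojection.

Section \ref{sec:model} gives the model and the basic estimates. Section \ref{sec:alg} gives the algorithm and its guarantee, and Section \ref{sec:low} the lower bounds. We conclude in Section \ref{sec:end}. The proofs are in the appendices.

\section{Spotlight SAR signal model}\label{sec:model}
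Write $\e(t)=e^{2\pi it}$, $e_x(\xi)=\e(-\xi\cdot x)$ and $\bd_\theta=(\cos\theta,\sin\theta)$. The letters $C,c$ denote positive absolute constants unless stated otherwise.

\subsection{Off-grid targets}
The scene $\rho=\sum_j\rho_j\delta_{x_j}$ has at most $s$ targets. Their positions are arbitrary points of the disc $|x|\le R$ at mutual distance at least $\ell$, where $\ell\le R$. The complex amplitudes satisfy $|\rho_j|\ge\rmin$ and $(\sum|\rho_j|^2)^{1/2}\le\Gamma\rmin$, with $\Gamma\ge1$. The bounds $s,\ell,R,\rmin,\Gamma$ are known. Put $\cF\rho=\sum_j\rho_je_{x_j}$.

We use the uniform version of scheme A of \cite{FT}. Draw $m_1$ look angles $\theta_k$ uniformly from $[0,2\pi)$, and for each look draw $m_2\ge2$ frequencies $\nu_{kl}$ uniformly from $[\nu_0,\nu_*]$, where $0\le\nu_0<\nu_*$. All draws are independent. The $m=m_1m_2$ data are
\[
Y_{kl}=\cF\rho(\xi_{kl})+w_{kl},\qquad \xi_{kl}=\nu_{kl}\bd_{\theta_k}.
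\]
Let $\|\cdot\|_m$ be the root mean square over the samples, and let $\epsilon=\|w\|_m$.

The noise has three parts, $w_{kl}=w^0(\xi_{kl})+z_{kl}+w'_{kl}$. The clutter $w^0$ is a fixed measurable function. The $z_{kl}$ are i.i.d., centered and independent of the sampling. The vector $w'$ may depend in any way on the sampling and on $z$. We assume
\begin{equation}\label{noise}
\sup|w^0|\le\kappa\rmin,\qquad \E|z_{kl}|^2\le\kappa^2\rmin^2,\qquad \sum_{k,l}|w'_{kl}|^2\le\kappa^2\rmin^2
\end{equation}
for a small absolute constant $\kappa$.

With $B=\nu_*-\nu_0$, define the dimensionless parameters
\[
\beta=\frac B{\nu_*},\qquad Q=\max(B\ell,s^{-1/2}),\qquad H=1+\frac1Q,\qquad \vartheta=(\nu_*\ell Q^3)^{-1/2}.
\]
A disc of radius $1/B$ holds $O(H^2)$ targets, and $\vartheta$ bounds their cumulative sidelobes. We assume $\vartheta\le1$ until Section \ref{sec:low}. The number of looks is governed by
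\begin{equation}\label{K}
K=\min\Big\{H\sqrt s+(\beta+\vartheta)s,\ \ H^3\big(\sqrt s+\beta^{1/3}s^{2/3}\big)\Big\},\qquad K_*=K\sqrt{\log 2s}.
\end{equation}

\subsection{Range profiles}
Except in the lower bounds, choose the unit of length so that $B=1$. Then $\nu_*=1/\beta$. Fix a real $g_0\in C_c^\infty((1/2,1))$ with $\int g_0^2=1$, and put $g(\nu)=g_0(\nu-\nu_0)$. On the support of $g$ we have $\nu\ge\nu_*/2\ge1/2$.

Let $\E_\xi$ denote the average over one sample $\xi=\nu\bd_\theta$. Put
\[
\lambda^2=\E_\xi[g^2\xi_1^2]\in[\nu_*^2/8,\nu_*^2/2],\qquad \phi_0=1,\quad\phi_1=\xi_1/\lambda,\quad\phi_2=\xi_2/\lambda .
\]
The $g\phi_i$ are orthonormal for $\E_\xi$, and $\sum_i\phi_i^2\le9$ on the band. Up to normalization, the $\phi_ie_x$ are the three columns that SCOMP attaches to $x$.

The range profile of a function $f$ is
\[
Pf(\theta,r)=\int g(\nu)f(\nu\bd_\theta)\e(\nu r)\,d\nu,\qquad r\in\Z .
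\]
Give the set of pairs $(\theta,r)$ the product of the uniform probability measure and counting measure. By Parseval's identity, $\langle Pf,Pf'\rangle=\E_\xi[g^2f\overline{f'}]$. Integration by parts gives
\begin{equation}\label{col}
|S_{x,i}(\theta,r)|\le C\omega(r-\bd_\theta\cdot x),\qquad S_{x,i}:=P(\phi_ie_x),\quad\omega(t):=(1+|t|)^{-2}.
\end{equation}

Call $X\subset\mathbb R^2$ \emph{admissible} if it has at most $s$ points, at mutual distance at least $\ell/4$. For such $X$ and $c\in\mathbb C^{X\times\{0,1,2\}}$ put
\[
f_c=\sum_{x,i}c_{x,i}\phi_ie_x,\qquad Sc=Pf_c,\qquad n_X(\theta,r)=\sum_{x\in X}\omega(r-\bd_\theta\cdot x).
\]
Thus $n_X$ counts the points near a range bin. For an integer $M\ge1$ and $1\le a\le M$, let $J_a$ be the sector of angles lying in $[\pi(a-1)/M,\pi a/M)$ modulo $\pi$.

\begin{lemma}\label{gram}
For admissible $X$ we have $\|S^*S-I\|\le C\vartheta$ and
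\[
\|\one_{J_a}S\|^2\le C\min\big\{M^{-1}+(1+\beta M)^4\vartheta,\ (1+\beta M)^4H^2/M\big\}.
\]
\end{lemma}

So the echo of a separated scene is spread over the look angles, and more finely so when the band is narrow. We measure this by the seminorm
\[
\|f\|_*=\max_{M\le2/\beta}\ \max_{a}\ \Xi_M^{-1/2}\|\one_{J_a}Pf\|,\qquad \Xi_M=\min(M^{-1}+\vartheta,\ H^2/M).
\]
Lemma \ref{gram} and the bounds $\Xi_M\ge1/M$, $\Xi_1\le2$ give
\begin{equation}\label{star}
\|f_c\|_*\le C|c|,\qquad \|f\|_*\le\sup|f|,\qquad \|Pf\|^2\le2\|f\|_*^2 .
\end{equation}

The next lemma says that a small set of range bins can be discarded. The one after it says that moderate echoes cannot concentrate on crowded bins.

\begin{lemma}\label{unc}
For each $\eta>0$ there is $\alpha>0$ with the following property. If $\vartheta\le\alpha$, $X$ is admissible, and $E$ is a set of pairs $(\theta,r)$ of measure $|E|\le\alpha H^{-2}$, then $\|\one_ES\|\le\eta$.
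\end{lemma}

\begin{lemma}\label{crowd}
If $X$ is admissible, $\|f\|_*\le\sigma$ and $A\ge1$, then
\[
\int_{\{|Pf|\le AH\sigma\}}n_X|Pf|^2\le CAK_*\sigma^2 .
\]
\end{lemma}

Together they yield a substitute for the coherence bound.

\begin{lemma}\label{riesz}
There is an absolute $c_1>0$ such that, for each fixed admissible $X$, with probability at least $1-3se^{-cm_1/K_*}-3se^{-cm/s}$ every coefficient vector satisfies $\|f_c\|_m\ge c_1|c|$.
\end{lemma}

The four lemmas are proved in Appendix \ref{appA}.

\section{Gated pursuit}\label{sec:alg}
The ideal backprojection of $f$ at $x$ is the vector $b[f](x)=(\langle Pf,S_{x,i}\rangle)_{i=0}^2$. We have $b[\cF\rho]=\Psi*\rho$, where
\[
\Psi_i(y)=\E_\xi[g^2\phi_i\,\e(\xi\cdot y)].
\]
Let $\widetilde\Psi$ be $\Psi$ times the radial cutoff which is $1$ for $|y|\le\ell/10$, is $0$ for $|y|\ge\ell/5$, and is linear in $|y|$ in between. For $U\in\mathbb C^3$ write $U=(U_0,U')$ with $U'\in\mathbb C^2$.

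We estimate the backprojection from one look as follows. Given residual data $v_l$ at the points $\nu_l\bd_\theta$, put $h=\lfloor m_2/2\rfloor$, $W_l=g(\nu_l)v_l$ and
\[
p_1(r)=\frac1h\sum_{l=1}^hW_l\e(\nu_lr),\qquad p_2(r)=\frac1h\sum_{l=h+1}^{2h}W_l\e(\nu_lr),\qquad \tau=\frac1h\Big(\sum_{l=1}^h|W_l|^2\Big)^{1/2}.
\]
Given a level $\sigma$, call the bin $r$ \emph{open} if $|r|\le R+As$ and $|p_1(r)|\le A(H\sigma+\tau)$. The gated backprojection is
\begin{equation}\label{Z}
Z_i(x)=\sum_{r\ \rm open}p_2(r)\overline{S_{x,i}(\theta,r)},\qquad i=0,1,2.
\end{equation}

The absolute constants $A,C_1,\gamma,\kappa$ are fixed in Appendix \ref{appB}. Let $\cG$ be the part of the grid $\kappa(\nu_*\Gamma)^{-1}\Z^2$ in the disc $|x|\le R$. Put
\[
T=\lceil\log_2(\Gamma/\gamma)\rceil,\qquad L=\lceil C(K_*+s/m_2)\rceil,
\]
and let $G$ be the least odd integer above $C\log(s\Gamma\nu_*R/\delta)$, where $\delta$ is the allowed failure probability.

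\begin{center}
\begin{tabular}{||p{0.93\textwidth}||}
\hline
\centerline{{\bf Algorithm 1.}\quad Gated Pursuit}\\ \hline
Initialization: $\hat\rho=0$. Add independent circular Gaussian variables of variance $\kappa^2\rmin^2$ to a copy of $Y$. The search uses this copy.\\[3pt]
Search: for $t=0,\dots,T-1$\\
\quad 1) Take $G$ groups of $L$ unused looks and subtract $\cF\hat\rho$ from their data. Compute \eqref{Z} on $\cG$ for each look, with $\sigma=C_12^{-t}\Gamma\rmin$.\\
\quad 2) Let $\hat b(x)$ be the median of the $G$ group means, taken in each real coordinate. Put $U=\widetilde\Psi*\hat\rho+\hat b$.\\
\quad 3) For $i=1,\dots,s$ let $y_i$ maximize $|U_0|$ among the grid points at distance at least $\ell/2$ from $y_1,\dots,y_{i-1}$. Stop early if none is left.\\
\quad 4) Let $\hat x_i$ minimize $|U'|$ among the grid points within $1/(8\nu_*)$ of $y_i$. Replace $\hat\rho$ by $\sum_iU_0(\hat x_i)\delta_{\hat x_i}$.\\[3pt]
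Pruning: delete the targets of $\hat\rho$ of modulus below $\rmin/2$.\\[3pt]
Refinement: repeat $n$ times, with all the original data\\
\quad 5) $c=\arg\min\|Y-\sum_{j,i}c_{j,i}\phi_ie_{\hat x_j}\|_m$.\\
\quad 6) $\hat\rho_j\leftarrow c_{j,0}$ and $\hat x_j\leftarrow\hat x_j-\operatorname{Im}\big(c_j'/(2\pi\lambda c_{j,0})\big)$.\\[3pt]
Output: $\hat\rho=\sum_j\hat\rho_j\delta_{\hat x_j}$.\\ \hline
\end{tabular}
\end{center}
\medskip

The number of arithmetic operations and kernel evaluations is polynomial in $m,\nu_*R,\Gamma$ and $n$.

\begin{theorem}\label{main}
There are absolute constants $C,\kappa,\vartheta_0>0$ with the following property. Fix a scene as in Section \ref{sec:model} and $0<\delta<1$. Suppose that $\vartheta\le\vartheta_0$, that \eqref{noise} holds, and that
\begin{equation}\label{count}
m_1\ge C\Big(K\sqrt{\log2s}+\frac s{m_2}\Big)\log(2\Gamma)\log\frac{s\Gamma\nu_*R}\delta .
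\end{equation}
Then the following holds outside an event of probability $\delta$. Algorithm 1 finds the exact number of targets and, whenever $\epsilon\le3\kappa\rmin$, its output satisfies, after relabeling,
\begin{equation}\label{err}
\Big(\sum_j|\hat\rho_j-\rho_j|^2+\nu_*^2|\rho_j|^2|\hat x_j-x_j|^2\Big)^{1/2}\le C\epsilon+2^{-n}\rmin .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{appB}. Without noise the iterates converge to the true positions and amplitudes, from a fixed set of data. The position error scales with the wavelength $1/\nu_*$, however small the bandwidth is.

\begin{remark}\label{regimes}
For $B\ell\ge s^{-1/2}$ the condition $\vartheta\le\vartheta_0$ reads $\ell\ge C\beta^{1/4}/B$. For small $\beta$ this is far below the range resolution $1/B$. There are two main cases.

(i) If $Q\le1$ and $\nu_*\ell Q\ge Cs$, then $\vartheta\le\vartheta_0$ and $K=O(\sqrt s/Q)$. This holds uniformly as $B\to0$, when a separation of $Cs^{3/2}$ wavelengths suffices.

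(ii) If $Q$ is fixed and $\vartheta\le\vartheta_0$, then $K=O(\sqrt s+\beta^{1/3}s^{2/3})$. For $Q=1$, the value favored by the experiments of \cite{FT}, every $\beta\le\vartheta_0^2$ is allowed. For a large constant $Q$ every $\beta\le1$ is allowed.

In both cases $m_2\approx s/K$ makes $m$ linear in $s$ up to logarithms.
\end{remark}

\begin{remark}
Theorem \ref{main} is more restrictive than \eqref{ft} in three respects. The exceptional event depends on the scene. The number of data depends logarithmically on $\Gamma$. Finally, although $w^0$ and $z$ may be of order $\rmin$ in each sample, the part $w'$ adapted to the sampling must have root mean square $O(\rmin/\sqrt m)$. The bound \eqref{err} treats all three parts alike.
\end{remark}

\section{Lower bounds}\label{sec:low}
For a finite set $X$ put
\[
\sigma_{\min}(X)=\min\Big\{\Big\|\sum_{x\in X}c_xe_x\Big\|_m:\ \sum|c_x|^2=1\Big\}\le1 .
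\]
Parts (a) and (b) below give sets for which this number is small. Part (c) shows that no algorithm can then satisfy \eqref{err}, even if it knows the positions.

\begin{theorem}\label{lower}
(a) Let $m_1\le c\sqrt s/Q$. There is an $\ell$-separated set $X$ of at most $s$ points such that $\sigma_{\min}(X)\le\sqrt s\,e^{-s/(8m_1)}$ for every choice of $m_1$ looks and of frequencies in the band.

(b) Let $Q_0\ge1$ and $\eta>0$. There is $c(Q_0,\eta)>0$ such that, if $B\ell\le Q_0$ and
\[
m_1\le c(Q_0,\eta)\big(\sqrt s+\beta^{1/3}s^{2/3}\big),
\]
then for every $m_2$ there is an $\ell$-separated set $X$ of at most $s$ points with $\E\sigma_{\min}(X)\le\eta$ under scheme A.

(c) Fix $X$ and $C_0$. Suppose that for every $\epsilon_0>0$ some algorithm has the following property. For each scene on $X$ with $|\rho_j-2|\le1$ and each noise $w'$ with $\sum|w'_{kl}|^2\le\kappa^2$, with probability at least $3/4$ it returns $|X|$ targets for which the left side of \eqref{err} is at most $C_0\epsilon+\epsilon_0$. Then $\E\sigma_{\min}(X)\ge1/(4C_0)$.
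\end{theorem}

The proof is in Appendix \ref{appC}. Part (a) is a version of the classical count of views in tomography \cite{CDK}. With (c), it shows that order $\min(\sqrt s/Q,s/\log 2s)$ looks are necessary, which matches case (i) of Remark \ref{regimes}. Part (b) matches case (ii). The scenes used have $\Gamma\le3\sqrt s$, and radius $O(\ell\sqrt s)$ in (a) and $O(s/B)$ in (b). Hence the remaining factors in \eqref{count} are logarithmic in $s$ and $\nu_*\ell$. Clearly $m\ge s$ is also necessary.

\section{Conclusion}\label{sec:end}
Off-grid targets can be recovered from sparse narrowband SAR data without gridding error. At a fixed bandwidth and a separation of a fixed number of range cells, raising the carrier frequency lowers the necessary number of looks. It reaches the dimension count $\sqrt s$ at fractional bandwidth $s^{-1/2}$. This determines, up to logarithms, how few looks can carry the roughly $s$ data that are needed.

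We have not shown that the separation condition $\vartheta\le\vartheta_0$ is optimal. We also do not know the sharp number of looks for small $Q$ and intermediate carriers, or whether one set of so few looks can serve all scenes at once.

\appendix
\section{Proofs of Lemmas \ref{gram}--\ref{riesz}}\label{appA}
Let $X$ be admissible and put $\psi(t)=(\nu_*t)^{-1/2}(1+t)^{-4}$. For every $y\in\mathbb R^2$,
\begin{equation}\label{sums}
\sum_{x\in X}\psi(\ell+|x-y|)\le C\vartheta,\qquad\sum_{x\in X}(1+|x-y|)^{-4}\le CH^2 .
\end{equation}
Indeed, the $j$th nearest point to $y$ has $\ell+|x-y|\ge c\ell\sqrt j$. So the first sum is at most
\[
C(\nu_*\ell)^{-1/2}\sum_{j\le s}j^{-1/4}(1+\ell\sqrt j)^{-4}\le C(\nu_*\ell)^{-1/2}\min(s^{3/4},\ell^{-3/2})=C\vartheta .
\]
The second bound holds because a unit disc contains at most $CH^2$ points of $X$.

Let $|a-a'|$ denote cyclic distance modulo $M$. If $\theta\in J_a$, $\theta'\in J_{a'}$ and $|a-a'|\ge2$, then $|\sin(\theta-\theta')|\ge|a-a'|/M$. Since $\omega$ changes by a bounded factor over unit distances, comparison with an integral over the plane gives
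\begin{equation}\label{cross}
\sum_{x\in X}\omega(r-\bd_\theta\cdot x)\,\omega(r'-\bd_{\theta'}\cdot x)\le\frac{CH^2}{|\sin(\theta-\theta')|}\le\frac{CH^2M}{|a-a'|}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{gram}]
Take a smooth periodic $\chi$ with $\one_{J_a}\le\chi\le1$ and $\|\chi^{(j)}\|_{L^1}\le CM^{j-1}$ for $0\le j\le5$. For $M=1$ it is the constant $1$. Consider
\[
I(y)=\E_\xi[\chi g^2\phi_i\phi_{i'}\e(\xi\cdot y)]=\int V(\xi)\e(\xi\cdot y)\,d\xi,\qquad V=\frac{\chi g^2\phi_i\phi_{i'}}{2\pi|\xi|}.
\]
In polar coordinates, a derivative of $V$ of order at most four is a sum of boundedly many terms $\nu^{-1-j}u(\nu)q(\theta)\chi^{(j)}(\theta)$ with $j\le4$. Here $|u|\le C$, $u$ vanishes off the support of $g$, and $q$ is a fixed trigonometric polynomial. The function $q\chi^{(j)}$ has $L^1$ norm at most $CM^{j-1}$, and its supremum and variation are at most $CM^j$.

By van der Corput's lemma \cite[Chapter VIII]{St}, the integral of $\e(t\cos\theta)$ over any arc is $O(t^{-1/2})$. Integrate by parts zero or four times in $\xi$, and then apply this bound or the trivial one on each circle. Since $1/\nu\le2\beta$, we get
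\begin{equation}\label{ker}
|I(y)|\le C(1+\beta M)^4\min\{M^{-1},(\nu_*|y|)^{-1/2}\}(1+|y|)^{-4}.
\end{equation}
The entries of $S^*\chi S$ are the numbers $I(x-x')$. Its diagonal $3\times3$ blocks have norm at most $C/M$, and equal the identity when $\chi=1$. Schur's test with \eqref{sums} and \eqref{ker} gives all the claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{unc}]
Put $S_a=\one_E\one_{J_a}S$. Then $\|\one_ES\|^2$ is the norm of the block operator $(S_aS_{a'}^*)$. The blocks with $|a-a'|\le1$ contribute at most $3\max_a\|S_a\|^2\le C(M^{-1}+M^4\vartheta)$. By \eqref{col} and \eqref{cross}, the other blocks form an integral operator on $E$ with kernel bounded by $CH^2M$. Its Hilbert--Schmidt norm is at most $CH^2M|E|$. Hence
\[
\|\one_ES\|^2\le C(M^{-1}+M^4\alpha+M\alpha).
\]
Choose $M$ large and then $\alpha$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{crowd}]
Let $n_N(\theta)$ be the sum of the $N$ largest values of $n_X(\theta,\cdot)$. We first show that
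\begin{equation}\label{kak}
\sum_{a=1}^M\sup_{J_a}n_N\le C\big(s+NHM\sqrt{s\log2M}\big),\qquad \|n_1\|_{L^2}^2\le CH^2s\log2s .
\end{equation}
For each $a$ choose $\theta_a\in J_a$ and a set of $N$ bins such that the function $F_a(x)=\sum_r\omega(r-\bd_{\theta_a}\cdot x)$, summed over these bins, satisfies
\[
u_a:=\sum_{x\in X}F_a(x)\ge\tfrac12\sup_{J_a}n_N .
\]
We have $F_a\le C$, so $\sum_xF_a^2\le Cu_a$. By \eqref{cross}, $\sum_xF_aF_{a'}\le CN^2H^2M/|a-a'|$ for $|a-a'|\ge2$. For weights $t_a\ge0$, the Cauchy--Schwarz inequality and $2t_at_{a'}\le t_a^2+t_{a'}^2$ give
\[
\Big(\sum_at_au_a\Big)^2\le s\sum_{x\in X}\Big(\sum_at_aF_a(x)\Big)^2\le Cs\sum_at_a^2\big(u_a+N^2H^2M\log2M\big).
\]
The choice $t_a=1$ gives the first bound in \eqref{kak}. The choice $N=1$, $M=s$, $t_a=u_a\le s$ gives $\sum u_a^2\le CH^2s^2\log2s$, and hence the second.

Write $p=Pf$. First take $M=\lceil\min(s,(\beta+\vartheta)^{-1})\rceil$. Then $M\le2/\beta$ and $\Xi_M\le3/M$. By \eqref{kak} with $N=1$,
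\[
\int n_X|p|^2\le\frac{3\sigma^2}M\sum_a\sup_{J_a}n_1\le C\sigma^2\big((\beta+\vartheta)s+H\sqrt{s\log2s}\big).
\]
This gives the first alternative in \eqref{K}.

Next take $M=\lceil\min(s,1/\beta)\rceil$ and $N=\lceil(\beta^2s)^{1/3}\rceil$. For each angle, set aside the $N$ bins where $n_X$ is largest. On the other bins $n_X\le n_N/N$, so they contribute at most
\[
\frac{H^2\sigma^2}{MN}\sum_a\sup_{J_a}n_N\le C\sigma^2\Big(\frac{H^2\beta s}N+H^3\sqrt{s\log2s}\Big).
\]
On the bins set aside we use $|p|^2\le AH\sigma|p|$. They contribute at most
\[
AH\sigma\sqrt N\,\|n_1\|_{L^2}\|p\|\le CAH^2\sigma^2\sqrt{Ns\log2s}.
\]
Both $\beta s/N$ and $\sqrt{Ns}$ are at most $\sqrt s+\beta^{1/3}s^{2/3}$. This gives the second alternative.
\end{proof}

For the last lemma, recall the matrix Chernoff inequality \cite[Theorem 1.1]{Tr}.

\begin{proposition}\label{chern}
Let $D_k$ be independent positive semidefinite $d\times d$ matrices with $\|D_k\|\le u$ and $\sum\E D_k\succeq vI$. Then $\sum D_k\succeq vI/2$ with probability at least $1-de^{-v/(8u)}$.
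\end{proposition}

\begin{proof}[Proof of Lemma \ref{riesz}]
First suppose that $\vartheta$ is below a small absolute constant. Let $|c|=1$, so that $\|f_c\|_*\le\sigma$ for an absolute $\sigma$ and $\|Sc\|^2\ge3/4$. The set $E_c=\{|Sc|>AH\sigma\}$ has measure at most $2(AH)^{-2}$. For a large absolute $A$, Lemma \ref{unc} gives $\|\one_{E_c}Sc\|^2\le1/8$. Let $E=\{n_X>C'K_*\}$, which does not depend on $c$. For a large absolute $C'$, Lemma \ref{crowd} gives $\|\one_{E\setminus E_c}Sc\|^2\le1/8$. Thus the matrices defined by
\[
c^*D_\theta c=\sum_{r:\,(\theta,r)\notin E}|Sc(\theta,r)|^2
\]
satisfy $\E D_\theta\succeq I/2$. By \eqref{col} and Cauchy--Schwarz,
\[
|Sc(\theta,r)|^2\le Cn_X(\theta,r)\sum_x|c_x|^2\omega(r-\bd_\theta\cdot x),
\]
so $\|D_\theta\|\le CK_*$. Proposition \ref{chern} gives $\sum_kD_{\theta_k}\succeq m_1I/4$, except with probability $3se^{-cm_1/K_*}$.

Condition on such angles. The forms $|f_c(\xi_{kl})|^2$ are independent and have norm at most $9s$. Their means are at least $\|g\|_\infty^{-2}c^*D_{\theta_k}c$. A second use of Proposition \ref{chern} gives the claim with $c_1^2=1/(8\|g\|_\infty^2)$.

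The smallness of $\vartheta$ is needed here: Lemma \ref{riesz} is asserted, and used, only under the hypothesis $\vartheta\le\vartheta_0$ of Theorem \ref{main}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}
We have $\nu_*\ell\ge\vartheta^{-1/2}$, as one checks separately for $Q\le1$ and $Q>1$. So we may assume $\nu_*\ell\ge100$. For $u:\cG\to\mathbb C^3$ put
\[
\|u\|_\sharp=\max\Big\{\Big(\sum_{x\in X}|u(x)|^2\Big)^{1/2}:\ X\subset\cG\text{ admissible}\Big\}.
\]

\subsection{The gated backprojection}
\begin{proposition}\label{look}
For each $\eta>0$ there is $A$ such that the following holds when $\vartheta$ is small enough in terms of $\eta$. Let one random look have data $v_l=f(\nu_l\bd_\theta)+z_l$, where $\|f\|_*\le\sigma$ and the $z_l$ are i.i.d., centered, independent of the sampling and of variance at most $\sigma^2$. Then for all admissible $X\subset\cG$,
\[
\|\E Z-b[f]\|_\sharp\le\eta\sigma,\qquad\sum_{x\in X}\E|Z(x)|^2\le CA^2(K_*+s/m_2)\sigma^2 .
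\]
\end{proposition}

\begin{proof}
Put $p=Pf$, and let $\varpi(\theta,r)$ be the probability, given $\theta$, that the bin $r$ is open. Given $\theta$, the gate is independent of $p_2$, and $p_2$ has mean $p$. Therefore, on $X$,
\begin{equation}\label{bias}
b[f]-\E Z=S^*\big((1-\varpi)p\big).
\end{equation}
Let $(\nu,W)$ denote a copy of $(\nu_l,W_l)$. By \eqref{star}, $\E|W|^2\le3\sigma^2$.

We claim that there is a set $E$ with $|E|\le3(AH)^{-2}$ such that
\begin{equation}\label{open}
1-\varpi(\theta,r)\le48A^{-2}\quad\text{if }(\theta,r)\notin E\text{ and }|r|\le R+As .
\end{equation}
Put $a=A^2/8$. If $h\le a$, then $|p_1|\le\sqrt h\,\tau\le A\tau$, and we may take $E$ empty.

Otherwise condition on $\theta$ and choose a quantile $t$ with $\PP(|W|>t)\le a/h\le\PP(|W|\ge t)$. Put
\[
\widetilde W=W\one_{|W|\le t},\qquad \tilde p(\theta,r)=\E[\widetilde W\e(\nu r)],\qquad v^2=\E\min(|W|,t)^2\ge at^2/h .
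\]
Fix $r$. By Chebyshev's inequality, the three events
\[
\#\{l\le h:|W_l|>t\}\le2a,\quad\ \sum_{l\le h}\min(|W_l|,t)^2\ge\frac{hv^2}2,\quad\ \Big|\sum_{l\le h}(\widetilde W_l\e(\nu_lr)-\tilde p)\Big|^2\le ahv^2
\]
fail with probabilities at most $1/a$, $4/a$ and $1/a$. For the second event, the variance is at most $ht^2v^2\le h^2v^4/a$.

When all three hold, the terms with $|W_l|>t$ contribute at most $\sqrt{2a}\,h\tau$ to $hp_1$, by Cauchy--Schwarz. The centered sum is also at most $\sqrt{2a}\,h\tau$. Hence $|p_1-\tilde p|\le A\tau$, and the bin is open unless $(\theta,r)$ lies in $E=\{|\tilde p|>AH\sigma\}$. The numbers $\tilde p(\theta,r)$ are the Fourier coefficients of $\nu\mapsto\E[\widetilde W\mid\theta,\nu]$. So $\|\tilde p\|^2\le3\sigma^2$, and the claim follows.

By \eqref{col}, the part of $S$ with $|r|>R+As$ has squared Hilbert--Schmidt norm at most $C/A$. Thus
\[
\|(1-\varpi)S\|\le\|\one_ES\|+48A^{-2}\|S\|+CA^{-1/2}.
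\]
By Lemmas \ref{gram} and \ref{unc}, this is at most $\eta/2$ for large $A$ and small $\vartheta$. With \eqref{bias} and \eqref{star}, the first assertion follows.

For the second, put $q(\theta)=h^{-1}\E[|W|^2\mid\theta]$. Given $\theta$, the variances of $p_1(r)$ and $p_2(r)$ are at most $q$, and $\E\tau^2=q$. If $|p|>2AH\sigma$ and the bin is open, then $|p|/2\le|p_1-p|+A\tau$. So in this case $\varpi|p|^2\le8(1+A^2)q$. In all cases,
\[
\E[\one_{r\ \rm open}|p_2(r)|^2\mid\theta]\le|p|^2\one_{|p|\le2AH\sigma}+CA^2q .
\]
By \eqref{col} and Cauchy--Schwarz, $\sum_{x\in X}|Z(x)|^2\le C\sum_{r\ \rm open}n_X(\theta,r)|p_2(r)|^2$. Now use Lemma \ref{crowd}, $\sum_rn_X\le Cs$ and $\E q\le3\sigma^2/h$.
\end{proof}

\subsection{The selection step}
For two scenes $\rho,\hat\rho$, consider partial matchings of their targets in which matched positions are within $1/\nu_*$. A matched pair costs $|\rho_j-\hat\rho_i|^2+\nu_*^2|\rho_j|^2|x_j-\hat x_i|^2$. An unmatched target costs its squared modulus. Let $\dist(\rho,\hat\rho)^2$ be the least total cost.

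If both supports are admissible and that of $\rho$ is $0.99\ell$-separated, then
\begin{equation}\label{lip}
\|\cF(\rho-\hat\rho)\|_*\le C\dist(\rho,\hat\rho),\qquad\|(\Psi-\widetilde\Psi)*(\rho-\hat\rho)\|_\sharp\le C\vartheta\dist(\rho,\hat\rho).
\end{equation}
Indeed, for a matched pair with $h_j=\hat x_i-x_j$,
\[
\rho_je_{x_j}-\hat\rho_ie_{\hat x_i}=(\rho_j-\hat\rho_i)e_{\hat x_i}+\int_0^12\pi i\rho_j(\xi\cdot h_j)e_{x_j+th_j}\,dt .
\]
For each $t$ the points $x_j+th_j$ form an admissible set, so \eqref{star} gives the first bound. By \eqref{ker} with $M=1$, the function $\Phi=\Psi-\widetilde\Psi$ satisfies $|\Phi(y)|+\nu_*^{-1}|\nabla\Phi(y)|\le C\psi(\ell+|y|)$ almost everywhere. The same splitting, Schur's test and \eqref{sums} give the second bound.

\begin{proposition}\label{select}
Let $\bar\rho=\sum\rho_j\delta_{\bar x_j}$ have at most $s$ targets, lying in $\cG$ and $0.99\ell$-separated. If $U=\widetilde\Psi*\bar\rho+u$, then steps 3 and 4 return a scene $\hat\rho$ with admissible support and $\dist(\bar\rho,\hat\rho)\le C_2\|u\|_\sharp$, where $C_2$ is absolute.
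\end{proposition}

\begin{proof}
Put $r_0=1/(8\nu_*)$. We use four properties of $\Psi$:
\begin{gather*}
\Psi(0)=(1,0,0),\qquad |1-\Psi_0(y)|\le2\pi\nu_*|y|,\\
|\Psi_0(y)|\le1-c_0\ \text{ for }|y|\ge r_0,\qquad|\Psi'(y)|\ge\nu_*|y|\ \text{ for }|y|\le2r_0 .
\end{gather*}
The first two are immediate. The third holds with an absolute $c_0>0$, because $\Psi_0(y)$ is an average of values of the Bessel function of order zero at arguments at least $\pi/8$. For the fourth, $|\xi\cdot y|\le1/4$, so symmetry gives
\[
|y\cdot\Psi'(y)|=\lambda^{-1}\E_\xi[g^2(\xi\cdot y)\sin(2\pi\xi\cdot y)]\ge4\lambda|y|^2\ge\nu_*|y|^2 .
\]

Let $D_j$ be the set of grid points within $\ell/5$ of $\bar x_j$, and let $u_j=\max_{D_j}|u|$. On $D_j$ we have $U=\rho_j\widetilde\Psi(\cdot-\bar x_j)+u$, and outside all the $D_j$ we have $U=u$. Different $D_j$ are more than $\ell/2$ apart, so $\sum u_j^2\le\|u\|_\sharp^2$. The $y_i$ are more than $2\ell/5$ apart, and so are the $\hat x_i$. Hence both sets are admissible, and each meets any $D_j$ at most once.

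Call $j$ \emph{strong} if $c_0|\rho_j|>2u_j$. Call it \emph{found} if it is strong and some $y_i\in D_j$ was chosen while $\bar x_j$ was still eligible. In that case $|U_0(y_i)|\ge|\rho_j|-u_j$, which forces $|y_i-\bar x_j|<r_0$. Then $\bar x_j$ competes in step 4, so $|U'(\hat x_i)|\le u_j$. Since $|\hat x_i-\bar x_j|\le2r_0$, we obtain
\[
\nu_*|\rho_j||\hat x_i-\bar x_j|\le2u_j,\qquad|U_0(\hat x_i)-\rho_j|\le(1+4\pi)u_j .
\]
Match these pairs. Their total cost is at most $C\|u\|_\sharp^2$, as is that of the targets which are not strong.

A strong target that is not found is of one of two kinds.

In the first kind, $\bar x_j$ becomes ineligible through some $y_i\notin D_j$. This $y_i$ is within $\ell/2$ of $\bar x_j$, so it lies in no $D_{j'}$. Hence $|\rho_j|\le u_j+|u(y_i)|$. Each $y_i$ arises in this way for boundedly many $j$.

In the second kind, $\bar x_j$ stays eligible throughout. Then $s$ points were chosen, none of them in $D_j$. So the number of $y_i$ outside all the $D_{j'}$ is at least the number of targets of this kind. Assign a different such $y_i$ to each of these targets. Again $|\rho_j|\le u_j+|u(y_i)|$.

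Thus the unmatched true targets cost at most $C\|u\|_\sharp^2$. An unmatched $\hat x_i$ outside all the $D_j$ has amplitude at most $|u(\hat x_i)|$. If it lies in $D_j$, then $j$ is not found, and its amplitude is at most $|\rho_j|+u_j$. Different $i$ give different $j$. Summing the squares completes the proof.
\end{proof}

\subsection{The search stage}
Let $0<\gamma<1/4$ be the absolute constant fixed in the next subsection, and let $\kappa\le\gamma/2$. Round the coordinates of each $x_j$ towards zero to get $\bar x_j\in\cG$. The scene $\bar\rho=\sum\rho_j\delta_{\bar x_j}$ is $0.99\ell$-separated, and the natural matching with $\rho$ costs at most $2\kappa^2\rmin^2$. Hence $f_1=\cF(\rho-\bar\rho)+w^0$ satisfies $\|f_1\|_*\le C\kappa\rmin$.

Suppose first that $w'=0$. Put $\sigma_t=2^{-t}\Gamma\rmin$. We show by induction that $\dist(\bar\rho,\hat\rho)\le\sigma_t$ after $t$ rounds. This holds for $t=0$.

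Let $t<T$, so that $\sigma_t>\gamma\rmin$, and condition on the earlier rounds. The new residual data are samples of $f=\cF(\bar\rho-\hat\rho)+f_1$ plus centered i.i.d.\ noise of variance at most $2\kappa^2\rmin^2$. By \eqref{lip}, there is an absolute $C_1$ for which Proposition \ref{look} applies with $\sigma=C_1\sigma_t$. Take $\eta=1/(12C_1C_2)$. This fixes $A$.

A real coordinate of a group mean at $x$ deviates from its expectation by more than $2(\E|Z(x)|^2/L)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-G/8}$. So, except with probability $6|\cG|e^{-G/8}$,
\[
|\hat b(x)-\E Z(x)|^2\le24\,\E|Z(x)|^2/L\quad\text{for all }x\in\cG .
\]
Proposition \ref{look} and the choice of $L$ then give $\|\hat b-b[f]\|_\sharp\le2\eta\sigma$. Now
\[
u=U-\widetilde\Psi*\bar\rho=(\hat b-b[f])+(\Psi-\widetilde\Psi)*(\bar\rho-\hat\rho)+b[f_1].
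\]
By \eqref{lip} and Lemma \ref{gram},
\[
\|u\|_\sharp\le\big(2\eta C_1+C\vartheta+C\kappa/\gamma\big)\sigma_t\le\sigma_t/(2C_2)
\]
once $\vartheta_0$ and $\kappa/\gamma$ are small. Proposition \ref{select} closes the induction.

Since $|\cG|\le C(\Gamma\nu_*R)^2$, the choice of $G$ makes the total failure probability at most $(\delta/2e)^2$. On success, $\dist(\bar\rho,\hat\rho)\le\gamma\rmin$ after the last round.

Now allow $w'\ne0$, and condition on the sampling and on $z$. Adding $w'$ shifts the mean of the Gaussian vector added by the algorithm. The likelihood ratio of this shift has second moment
\[
\exp\Big(2\sum|w'_{kl}|^2/(\kappa\rmin)^2\Big)\le e^2 .
\]
By Cauchy--Schwarz, the conditional probability that $\dist(\bar\rho,\hat\rho)>\gamma\rmin$ is at most $e$ times the square root of its value for $w'=0$. By Jensen's inequality, the unconditional probability is at most $\delta/2$.

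On success every true target is matched. The matched estimates have modulus at least $3\rmin/4$, and the others at most $\rmin/4$. Pruning therefore leaves exactly one estimate for each target. Writing $D$ for the left side of \eqref{err}, we have $D\le(\gamma+\sqrt2\kappa)\rmin\le2\gamma\rmin$.

\subsection{The refinement stage}
By \eqref{count}, the conclusion of Lemma \ref{riesz} holds for the true positions, except with probability $\delta/2$. The rest of the argument is deterministic.

Suppose $D\le2\gamma\rmin$ and put $h_j=x_j-\hat x_j$. Then $\sum\nu_*^2|h_j|^2\le4\gamma^2$. On the whole band,
\[
\Big|\sum_{j,i}c_{j,i}\phi_i(e_{\hat x_j}-e_{x_j})\Big|\le6\pi\nu_*\sum_j|c_j||h_j|\le12\pi\gamma|c|.
\]
For $\gamma\le c_1/(24\pi)$, the matrix in step 5 therefore has least singular value at least $c_1/2$.

Put $c^*_j=(\rho_j,-2\pi i\lambda\rho_jh_j)$. By Taylor's formula,
\[
\Big|\cF\rho-\sum_{j,i}c^*_{j,i}\phi_ie_{\hat x_j}\Big|\le2\pi^2\nu_*^2\sum_j|\rho_j||h_j|^2\le2\pi^2D^2/\rmin .
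\]
Hence the least squares solution satisfies
\[
|c-c^*|\le\frac2{c_1}\big(\epsilon+2\pi^2D^2/\rmin\big).
\]
For small $\gamma$ and $\kappa$ this is at most $\rmin/2$, so $|c_{j,0}|\ge|\rho_j|/2$ and
\[
\Big|\frac{c_j'}{c_{j,0}}+2\pi i\lambda h_j\Big|\le\frac{2(1+2\pi\lambda|h_j|)\,|c_j-c_j^*|}{|\rho_j|}.
\]
After step 6 the new error thus satisfies $D^+\le C_3(\epsilon+D^2/\rmin)$, with $C_3$ absolute. Choose $\gamma\le1/(4C_3)$ and $\kappa\le\gamma/(3C_3)$. Then
\[
D^+\le C_3\epsilon+D/2\le2\gamma\rmin .
\]
The argument can be repeated, and $n$ repetitions give \eqref{err}.\qed

\section{Proof of Theorem \ref{lower}}\label{appC}
\subsection*{Part (a)}
Let $X$ be a centered square array of spacing $\ell$ with $\lfloor\sqrt s\rfloor^2\ge s/4$ points. Put $n=\lceil|X|/m_1\rceil-1$. If the constant $c$ in the hypothesis is small, then
\[
n\ge s/(8m_1)\ge2\pi e^2Q\sqrt s .
\]
Since $nm_1<|X|$, some unit vector $(c_x)$ satisfies
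\[
\sum_xc_x\e(-\nu_0\bd_{\theta_k}\cdot x)(\bd_{\theta_k}\cdot x)^j=0\qquad(1\le k\le m_1,\ 0\le j<n).
\]
Taylor expansion in $\nu-\nu_0$ bounds $|\sum c_xe_x(\nu\bd_{\theta_k})|$ by $\sqrt s(2\pi Q\sqrt s)^n/n!\le\sqrt se^{-n}$.

\subsection*{Part (b)}
Here constants may depend on $Q_0$. Enlarge $\ell$ so that $B\ell=Q_0$, and rescale so that $\ell=1$. Then $\nu_*=Q_0/\beta$.

If $m_1\le c'\sqrt s$ for a small $c'=c'(Q_0,\eta)$, part (a) applies. Otherwise, if $c''=c(Q_0,\eta)\le c'/2$, the hypothesis gives
\[
m_1^3\le(2c'')^3\beta s^2\le(2c'')^3\beta\,(m_1/c')^4 .
\]
For small $c''$ we may therefore assume
\begin{equation}\label{red}
m_1\ge\nu_*,\qquad m_1^{3/2}\nu_*^{1/2}\le C(c'')^{3/2}s .
\end{equation}
We take a lattice block whose echo lies near a shifted lattice of frequencies. Each look that sees this echo will be canceled by a long, faint strip of further targets.

For a large integer $M$ put
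\[
W=\lceil8\sqrt{m_1/\nu_*}\rceil,\qquad N=M^2W,\qquad D=9M^2m_1\ge N .
\]
Let $\langle\xi\rangle$ be the distance from $\xi$ to $\Z^2$. Draw $\zeta$ uniformly from $[1/4,3/4]^2$, independently of the sampling, and put
\[
q(\xi)=(1-\e(\xi_1))\,\Delta(\xi-\zeta),\qquad\Delta=N^{-1}\sum_{x\in\{1,\dots,N\}^2}e_x .
\]
In $L^2([0,1]^2)$ we have $\|\Delta\|=1$ and $\|q\|^2=2-2(1-1/N)\cos2\pi\zeta_1\ge2$. The mass of $|\Delta|^2$ on $\{\langle\xi\rangle>1/W\}$ is at most $CW/N$. So for each $\xi$,
\begin{equation}\label{qavg}
\E_\zeta|q(\xi)|^2\le C\langle\xi\rangle^2,\qquad\E_\zeta\big[|q(\xi)|^2\one_{\langle\xi-\zeta\rangle>1/W}\big]\le CM^{-2}.
\end{equation}

Fix a Schwartz function $0\le\varphi\le1$ with $\varphi(0)=1$ and spectrum in $[-1,1]$. Let $\varphi_1$ be the convolution of $\one_{[\nu_0-1,\nu_*+1]}$ with $N\varphi(N\cdot)/\int\varphi$. Then $0\le1-\varphi_1\le C/N$ on the band. Put
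\[
k_\theta(\xi)=\varphi_1(\xi\cdot\bd_\theta)\,\varphi(D\xi\cdot\bd_\theta^\perp),\qquad\chi_\theta(\xi)=\sum_{v\in\Z^2}k_\theta(\xi+v).
\]
By Poisson summation, $\chi_\theta$ is a combination of the $e_x$ with $x\in\Z^2$, $|x\cdot\bd_\theta|\le N$ and $|x\cdot\bd_\theta^\perp|\le D$. Moreover,
\[
0\le k_\theta(\xi)\le C(1+|\xi-\nu_*\bd_\theta|)^{-6}\omega(D\xi\cdot\bd_\theta^\perp),\qquad\E_\theta\,\omega(D\xi\cdot\bd_\theta^\perp)\le\frac C{D|\xi|}.
\]
In particular $\chi_\theta\le C$. For $\nu$ in the band, separating the term $v=0$ gives
\begin{equation}\label{self}
\E_\theta|1-\chi_\theta(\nu\bd_\theta)|^2\le C/N+C/D\le CM^{-2}.
\end{equation}
For fixed $\xi$, summation over annuli of unit width gives $\E_\theta\chi_\theta(\xi)\le C/(D\langle\xi\rangle)$. Hence a sum over at most $m_1$ independent angles satisfies
\begin{equation}\label{others}
\E\Big(\sum_k\chi_{\theta_k}(\xi)\Big)^2\le\frac{Cm_1}{D\langle\xi\rangle}+\Big(\frac{Cm_1}{D\langle\xi\rangle}\Big)^2\le\frac C{M^2\langle\xi\rangle^2}.
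\end{equation}

Call $\theta$ \emph{active} if the segment $[\nu_0,\nu_*]\bd_\theta$ comes within $1/W$ of $\zeta+\Z^2$. Define
\[
F=q\Big(1-\sum_{k:\ \theta_k\ \rm active}\chi_{\theta_k}\Big).
\]
At a sample $\xi$ of look $k$,
\[
|F(\xi)|\le|q(\xi)|\Big(\one_{\langle\xi-\zeta\rangle>1/W}+|1-\chi_{\theta_k}(\xi)|+\sum_{k'\ne k}\chi_{\theta_{k'}}(\xi)\Big).
\]
Square this and average first over $\zeta$. Then \eqref{qavg}--\eqref{others} give $\E\|F\|_m^2\le CM^{-2}$. Likewise \eqref{qavg} and \eqref{others} give $\E\|F-q\|^2\le CM^{-2}$ in $L^2([0,1]^2)$.

Let $X_\zeta\subset\Z^2$ consist of all $x$ for which $e_x$ occurs in $q$, or in $q\chi_\theta$ for some active $\theta$. This set does not depend on the sampling. An active segment approaches a point $y\in\zeta+\Z^2$ with
\[
\max(1/4,\nu_0-1)\le|y|\le\nu_*+1 .
\]
There are at most $C\nu_*$ such points. Each has $|y|\ge c\nu_*$, so $|\bd_\theta-y/|y||\le C/(W\nu_*)$. All the points $x$ associated with $y$ therefore satisfy
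\[
|x|\le CD,\qquad|x\cdot y|/|y|\le C\big(N+D/(W\nu_*)\big)\le CN .
\]
It follows that $|X_\zeta|\le C\nu_*ND\le CM^4m_1^{3/2}\nu_*^{1/2}$.

By Parseval's identity, $\sigma_{\min}(X_\zeta)\|F\|\le\|F\|_m$. Since $\sigma_{\min}\le1\le\|q\|$, we get
\[
\sigma_{\min}(X_\zeta)\le\|F\|_m+\|F-q\| .
\]
So some fixed $\zeta$ has $\E\sigma_{\min}(X_\zeta)\le C/M$. Choose $M\ge C/\eta$. Then choose $c''$ so small that \eqref{red} gives $|X_\zeta|\le s$.

\subsection*{Part (c)}
Let $v$ be a unit vector attaining $\sigma_{\min}(X)$, chosen measurably as a function of the sampling. Draw the amplitudes $\rho$ uniformly from the polydisc $|\rho_j-2|\le1$, independently of the sampling. Let $t>0$ be small and take $\epsilon_0=t/4$.

The noiseless data of $\rho+tv$ equal the data of $\rho$ with an allowed noise of size $\epsilon=t\sigma_{\min}(X)$. As $t\to0$, the joint law of the sampling and $\rho+tv$ converges in total variation to that of the sampling and $\rho$. So with probability at least $1/2-o(1)$, the output meets the guarantee for both readings of the data. For small $t$ the two labelings of the output agree. The triangle inequality for the amplitudes then gives
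\[
t\le C_0t\,\sigma_{\min}(X)+t/2 .
\]
Letting $t\to0$, we find that $\sigma_{\min}(X)\ge1/(2C_0)$ with probability at least $1/2$.\qed

\begin{thebibliography}{99}
\bibitem{AFST} G.~S.~Alberti, A.~Felisi, M.~Santacesaria and S.~I.~Trapasso, ``Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform,'' arXiv:2302.03577.
\bibitem{APS} G.~S.~Alberti, R.~Petit and M.~Santacesaria, ``Localization of point scatterers via sparse optimization on measures,'' arXiv:2402.00737.
\bibitem{BD} T.~Blumensath and M.~E.~Davies, ``Iterative hard thresholding for compressed sensing,'' {\em Appl. Comput. Harmon. Anal.} {\bf 27} (2009), 265--274.
\bibitem{Cor} A.~C\'ordoba, ``The Kakeya maximal function and the spherical summation multipliers,'' {\em Amer. J. Math.} {\bf 99} (1977), 1--22.
\bibitem{CDK} R.~A.~Crowther, D.~J.~DeRosier and A.~Klug, ``The reconstruction of a three-dimensional structure from projections and its application to electron microscopy,'' {\em Proc. Roy. Soc. London A} {\bf 317} (1970), 319--340.
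\bibitem{DS} D.~L.~Donoho and P.~B.~Stark, ``Uncertainty principles and signal recovery,'' {\em SIAM J. Appl. Math.} {\bf 49} (1989), 906--931.
\bibitem{DDP} C.~Dossal, V.~Duval and C.~Poon, ``Sampling the Fourier transform along radial lines,'' arXiv:1612.06752.
\bibitem{DB} M.~F.~Duarte and R.~G.~Baraniuk, ``Spectral compressive sensing,'' {\em Appl. Comput. Harmon. Anal.} {\bf 35} (2013), 111--129.
\bibitem{F} A.~Fannjiang, ``Compressive inverse scattering I. High-frequency SIMO/MISO and MIMO measurements,'' {\em Inverse Probl.} {\bf 26} (2010), 035008.
\bibitem{FL} A.~Fannjiang and W.~Liao, ``Coherence pattern-guided compressive sensing with unresolved grids,'' {\em SIAM J. Imaging Sci.} {\bf 5} (2012), 179--202.
\bibitem{FT} A.~Fannjiang and H.-C.~Tseng, ``Compressive radar with off-grid targets: a perturbation approach,'' arXiv:1209.6399.
\bibitem{NSW} V.~Nakos, Z.~Song and Z.~Wang, ``(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless,'' {\em Proc. FOCS}, 2019.
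\bibitem{PKP} C.~Poon, N.~Keriven and G.~Peyr\'e, ``The geometry of off-the-grid compressed sensing,'' arXiv:1802.08464.
\bibitem{St} E.~M.~Stein, {\em Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{TBSR} G.~Tang, B.~N.~Bhaskar, P.~Shah and B.~Recht, ``Compressed sensing off the grid,'' {\em IEEE Trans. Inform. Theory} {\bf 59} (2013), 7465--7490.
\bibitem{Tr} J.~A.~Tropp, ``User-friendly tail bounds for sums of random matrices,'' {\em Found. Comput. Math.} {\bf 12} (2012), 389--434.
\end{thebibliography}
\end{document}
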